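# On the Cost of Removing Consistent Adversarial Attacks in High-Dimensional Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurate must a neural network be before it can no longer be fooled by perturbations that leave the ground truth unchanged? We answer this question for two-layer networks with arbitrary Lipschitz activations, weights and biases, whichever way they were trained. Our main tool is a dimension-free maximal inequality. For total width $N$ and weight size $B$, a mean squared error below $(NB)^{-1-o(1)}$ removes consistent attacks on almost all inputs, and an error of $(NB)^{-1}\operatorname{polylog}N$ need not. We then determine how much data robustness requires. For Gaussian covariates in dimension $d$, and a regression function that is a width-$k$ network with weights of moderate size, the optimal sample size over all learning rules is $k^{1+o(1)}(k+d)$. Accuracy alone takes $k^{o(1)}d$ samples. With a third layer, the cost of robustness becomes exponential.

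## 1 Introduction

An adversarial perturbation is evidence against a model only if the correct answer has not changed. Vilucchio, Zdeborová and Loureiro [1] call a perturbation *consistent* when it preserves the score of the ground-truth classifier. The ground truth is immune to such perturbations by definition, so every successful consistent attack exploits a defect of learning. They ask how this defect differs from ordinary misclassification, and how it responds to overparameterization.

Their answer covers linear classifiers, acting on the covariates or on fixed linear features. There, the error of the model is a single vector, which governs both test error and vulnerability. Feature learning and non-Gaussian covariates are left open in [1].

For nonlinear models, only one direction of the comparison is well understood. By concentration of measure, an error set of non-negligible mass lies close to most inputs [2, 3]. The converse is false in general, because a set of exponentially small mass can also lie close to most inputs. Whether accuracy ever implies robustness is therefore a question about the architecture. We settle it for two-layer networks, at the attack scale studied in [1].

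Our **main contributions** are the following.

1. We show that Chebyshev's inequality for a two-layer network survives an adversary, at a price essentially linear in the width and independent of the dimension (Theorem 3.2). No separation or non-degeneracy of the neurons is assumed. The covariates may be any random vector observed through Gaussian noise.

2. We determine the optimal sample complexity of consistent robustness, jointly in width and dimension, up to a factor $k^{o(1)}$ (Theorem 3.7). It is $k(k+d)$. The lower bound applies to every learning rule and to each of the usual activations.

3. We show that the price in the first result is attained (Theorem 4.1), and that no polynomial guarantee holds at depth three (Theorem 4.4).

The size of the weights controls generalization regardless of the number of neurons [4, 5]. These results show that the same principle fails for consistent robustness. Appendix A discusses related work and the origins of the techniques. All proofs are in Appendix B.

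**Notations.** For functions, $\|f\|$ and $\langle f,g\rangle$ refer to $L^2(\mathcal N(0,I_d))$. We write $u_+=\max(u,0)$ and $\operatorname{clip}(u)=\max(-\frac12,\min(u,\frac12))$, and set $\operatorname{sign}(0)=1$. The attack radius $\varepsilon>0$ is arbitrary but fixed. The constants $c,C>0$ may change between occurrences. They depend only on $\varepsilon$, and on the activation when one is prescribed.

## 2 Consistent Attacks on Networks and How to Measure Them

Labels $y\in\{\pm1\}$ follow $\mathbb P(y=1\mid x)=\varphi(g_\star(x))$. Here $g_\star$ is the target score, and the link $\varphi$ is at least $\frac12$ on $[0,\infty)$ and at most $\frac12$ on $(-\infty,0)$.

**Definition 2.1 (Consistent errors, after [1]).** A perturbation $\delta$ is *consistent* at $x$ if $\|\delta\|_2\le\varepsilon$ and $g_\star(x+\delta)=g_\star(x)$. It is a *consistent attack* on a Borel classifier $\hat y$ if, in addition, $\hat y(x+\delta)\ne\hat y(x)$. The consistent robust error and its excess over the Bayes error are

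$$
E^{\rm cns}_{\rm rob}(\hat y)=\mathbb P\big[\hat y(x+\delta)\neq y\text{ for some consistent }\delta\big],\qquad
\mathcal E(\hat y)=E^{\rm cns}_{\rm rob}(\hat y)-\mathbb P[y\ne \operatorname{sign}g_\star(x)].
$$

The consistent boundary error is $E^{\rm cns}_{\rm bnd}=E^{\rm cns}_{\rm rob}-\mathbb P[\hat y(x)\ne y]$.

The classifier $\operatorname{sign}g_\star$ has $\mathcal E=0$. For any classifier, $E^{\rm cns}_{\rm bnd}\le\mathcal E$, and a consistent attack exists with probability at most $2\mathcal E$.

**Definition 2.2 (Two-layer networks).** A *network of width $N$ and size $B$* is a function

$$
f(x)=\sum_{j=1}^N\sigma_j(\langle w_j,x\rangle),\qquad \|w_j\|_2=1,\qquad \sum_{j=1}^N\operatorname{Lip}(\sigma_j)\le B .
$$

The functions $\sigma_j$ absorb biases and weight magnitudes. Thus $\sum_j a_j\sigma(\langle v_j,x\rangle+b_j)$ has size $\operatorname{Lip}(\sigma)\sum_j|a_j|\,\|v_j\|_2$, the usual path norm.

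For lower bounds we prescribe a single Lipschitz activation $\sigma$. We call it *admissible* if $\sigma(u+1)-2\sigma(u)+\sigma(u-1)$ is $O(u^{-2})$ at infinity and is not identically zero. ReLU, leaky ReLU, GELU, softplus, tanh and erf are admissible.

**Assumption 2.3 (Margin).** For every $t>0$, $\mathbb P[|g_\star(x)|\le t]\le4t$.

**Remark 2.4 (Scaling).** Our Gaussian covariates are those of [1] multiplied by $\sqrt d$, so $\varepsilon$ is the rescaled radius $\tilde\varepsilon$ of that paper. For $q\ge2$, their $\ell^q$ ball lies inside the Euclidean ball of the same rescaled radius. Our upper bounds therefore cover these geometries too.

## 3 Consistent Attacks in Two-Layer Classification

### 3.1 Geometry of the Error Set

A consistent perturbation cannot change the target score. To succeed, it must reach a point where $f=\hat g-g_\star$ is large. This leads to the maximal function

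$$
f^\sharp(x)=\sup_{\|\delta\|_2\le\varepsilon}|f(x+\delta)| .
$$

**Assumption 3.1 (Covariates).** $x=x_0+Z$, where $Z\sim\mathcal N(0,I_d)$ and $x_0$ is an arbitrary random vector independent of $Z$.

This includes Gaussian designs, Gaussian mixtures with identity covariances, and noisy latent variable models with any nonlinear generator.

**Theorem 3.2 (Maximal inequality).** *Under Assumption 3.1, let $f$ be a network of width $N$ and size $B$ with $\mathbb E f(x)^2\le\eta^2$, where $0<\eta\le B/3$. Then for $0<t\le B$,*

$$
\mathbb P\big[f^\sharp(x)\ge t\big]\;\le\; e^{C\sqrt{\log(B/\eta)}}\cdot\frac{NB}{t}\cdot\frac{\eta^2}{t^2}. \tag{1}
$$

The last factor is Chebyshev's bound in the absence of an adversary. The first is smaller than any power of $B/\eta$. The adversary's advantage is the middle factor.

The reason is that translating the input of a two-layer network only changes its biases. At resolution $t$, all translates therefore lie in one linear space of dimension about $NB/t$. In such a space, choosing a perturbation for each input gains at most a factor of the dimension over using the same perturbation for all inputs. A fixed perturbation has little effect on a Gaussian measure.

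**Corollary 3.3 (Accuracy removes consistent attacks).** *Under Assumptions 2.3 and 3.1, let $g_\star$ and $\hat g$ be networks of total width $N$ and total size $B\ge3$. If $\mathbb E(\hat g-g_\star)^2\le\eta^2$ with $0<\eta\le1$, then*

$$
\mathcal E(\operatorname{sign}\hat g)\le e^{C\sqrt{\log(B/\eta)}}\,(NB\eta^2)^{1/4}.
$$

*In particular, $\mathcal E\to0$ if $NB\to\infty$ and $\mathbb E(\hat g-g_\star)^2\le(NB)^{-1-a}$ for a fixed $a>0$.*

**Remark 3.4 (Scope).** The corollary makes no reference to training, and the two networks may have different activations. It applies equally to errors caused by finite data, imperfect optimization or limited expressivity. If the attacker may change the target score by up to $\tau$, the same proof adds $4\tau$ to the bound.

**Remark 3.5 (The radius matters).** Accuracy does not give control at every input. The neuron $f=(x_1-b)_+$ has $\|f\|\le e^{-b^2/4}$, yet $f^\sharp\ge1$ with Gaussian probability $\frac12$ when $\varepsilon=b+1$. The prefactor in (1) must therefore grow at least like $e^{c\varepsilon^2}$, for an absolute $c>0$.

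### 3.2 Estimation by Matching Low-Rank Statistics

We now turn to learning from $n$ independent samples.

**Assumption 3.6 (Data distribution).** The covariates are $x\sim\mathcal N(0,I_d)$, and $\mathbb E[y\mid x]=g_\star(x)$. The target belongs to $\mathcal G(k,B)$, the class of networks of width $k$ and size $B$ that take values in $[-1,1]$ and satisfy Assumption 2.3.

Combining Corollary 3.3 with the parametric rate $\eta^2\approx kd/n$ suggests a sample size of $k^2d$. This is not optimal. Up to a small error that an attacker cannot amplify, a network of size $B$ depends on only $\operatorname{poly}(B)$ directions. High accuracy is needed only after the remaining directions have been averaged out.

Our estimator returns a network $\hat g\in\mathcal G(k,B)$ such that

$$
\Big|\langle \hat g,T\rangle-\frac1n\sum_{i=1}^ny_iT(x_i)\Big|\le2\eta\,(\|T\|+\eta)\qquad\text{for all }T\in\mathcal T_0. \tag{2}
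$$

Here $\mathcal T_0$ is a finite family of trigonometric sums, each depending on few directions. Both $\mathcal T_0$ and $\eta$ are specified in Appendix B.3. The estimator uses neither adversarial examples nor knowledge of which perturbations are consistent.

### 3.3 High-Dimensional Sample Complexity

Let $n_{\rm cns}(\omega)$ be the least $n$ for which some learning rule achieves $\mathbb E\,\mathcal E(\hat y)\le\omega$ for every target in $\mathcal G(k,B)$. The rule may be randomized and may return any classifier. Define $n_{\rm acc}(\omega)$ in the same way for the excess error without attacks.

**Theorem 3.7 (Sample complexity of consistent robustness).** *Under Assumption 3.6, the following hold.*

*(i) For all $k,d\ge1$, $B\ge3$ and $0<\omega<1$,*

$$
n_{\rm cns}(\omega)\le (B/\omega)^C\,e^{C\sqrt{\log k}}\;k(k+d),\qquad n_{\rm acc}(\omega)\le(B/\omega)^C\,d .
$$

*(ii) If $k\ge C$, $d\ge C\log k$, $B\ge C\log^4k$ and $\omega\le c$, then*

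$$
n_{\rm cns}(\omega)\ge\frac{cB}{\log^{13}k}\;k(k+d).
$$

*This holds already for targets made of $\operatorname{clip}(x_1)$, which takes two ReLUs, and at most $k-2$ neurons with any prescribed admissible activation.*

*Consequently, for fixed $\omega\le c$ and $C\log^4k\le B\le k^{o(1)}$, uniformly in $d\ge C\log k$,*

$$
n_{\rm cns}(\omega)=k^{1+o(1)}(k+d),\qquad n_{\rm acc}(\omega)\le k^{o(1)}d .
$$

The bound on $n_{\rm acc}$ is of the classical kind [4, 5] and is included for comparison.

**Remark 3.8 (Two regimes).** In the proportional limit $n=\alpha d$, $d\to\infty$, consistent attacks can be removed at $\alpha=k^{1+o(1)}$, which is about one sample per parameter. When $k\gg d$, the cost is about $k^2$ and exceeds the number of parameters. The two terms have different causes. The term $kd$ is the cost of finding the subspace in which the attacker moves. The term $k^2$ is the cost of detecting many weak neurons that the attacker can bring into phase.

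## 4 The Role of Overparameterization: Width and Depth

The dependence on width in Corollary 3.3 cannot be improved, even when the target has a linear decision boundary.

**Theorem 4.1 (Wide and accurate, but vulnerable).** *Let $x\sim\mathcal N(0,I_d)$ and $\mathbb E[y\mid x]=g_\star(x)=\operatorname{clip}(x_1)$. Fix an admissible activation, and let $k,d,B$ be as in Theorem 3.7(ii). One can add neurons with this activation to $g_\star$ to obtain a network $\hat g$ of width $k$ and size $B$ with*

$$
\|\hat g-g_\star\|^2\le\frac{C\log^{10}k}{kB}\qquad\text{and}\qquad E^{\rm cns}_{\rm bnd}(\operatorname{sign}\hat g)\ge c .
$$

Thus $NB\eta^2\approx1$ is the threshold at which accuracy begins to certify consistent robustness. This is a worst-case statement. It is compatible with the finding of [1] that overparameterization can help a particular estimator.

At a fixed size, the effect of width eventually saturates.

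**Proposition 4.2 (Unlimited width).** *For $x\sim\mathcal N(0,I_d)$, every network of size $B$, whatever its width, satisfies $\mathbb P[f^\sharp\ge t]\le e^{C(B/t)^3}\|f\|/t$ for $0<t\le B$.*

Theorem 4.1 shows that saturation cannot occur before the width is exponential in a power of $B$. Conversely, the proposition explains why our lower bounds require $B$ to be at least a power of $\log k$.

**Remark 4.3 (Distillation).** Suppose that $g_\star$ has width $k$ and size $B$, and that a predictor $\tilde g$ of any architecture is within $\eta$ of it in $L^2$. Choose any network of width $k$ and size $B$ within $\eta$ of $\tilde g$. Corollary 3.3 applies to it with parameters $(2k,2B,2\eta)$. In principle, then, surplus width or depth in the model can be removed from the guarantee without further labels.

Depth in the target has a much stronger effect.

**Theorem 4.4 (Three layers).** *Let $x\sim\mathcal N(0,I_d)$, $\mathbb E[y\mid x]=g_\star(x)$ and $k,d\ge C$. There are two ReLU networks, with hidden layers of widths at most $k$ and $3$ and all parameters bounded by $k$, that have the following properties. Both take values in $[-1,1]$ and satisfy Assumption 2.3. Every learning rule using $n\le e^{c\min(\sqrt k,\,d)}$ samples has $\mathbb E\,\mathcal E\ge c$ on one of them.*

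By Theorem 3.7(i), polynomially many samples suffice for two-layer targets of polynomial width and size.

## 5 Conclusions

For two-layer networks, the gap between prediction error and consistent vulnerability is governed by the product of width and weight size, and does not depend on the dimension. Closing this gap takes about $k(k+d)$ samples, even when accuracy takes about $d$. A third layer can hide the same vulnerability on a set of exponentially small mass, and the polynomial relation between the two kinds of error is then lost.

**Limitations and future work.** The bounds match up to subpolynomial factors. The exponents of $B$ and $\omega$ in Theorem 3.7(i) are not optimized. That theorem assumes Gaussian covariates and a linear link. For other links, Corollary 3.3 turns any $L^2$ rate into a robustness guarantee, but we do not identify the optimal sample size. The estimator (2) is not computationally efficient. Finally, it remains to determine how close networks trained by gradient descent come to the worst case of Theorem 4.1.

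## A Further Related Works

**Consistent attacks.** The closest work is [1], from which we take the question, the notion of consistency and the attack scale. Consistent perturbations of linear models were studied earlier in [6, 7]. Stutz et al. [8] argued from experiments that robustness on the data manifold amounts to generalization. Our results quantify the analogous statement for score-preserving attacks, and show where it fails.

**Sample complexity of robustness.** Schmidt et al. [9] found a polynomial gap between robust and ordinary learning for Gaussian mixtures. For multi-index regression, Mousavi-Hosseini et al. [10] show that robust learning can be as easy as ordinary learning. Both concern the standard robust loss, which can be evaluated on the sample. The consistent loss cannot, since it involves the target away from the data. Diochnos et al. [11] prove exponential lower bounds for the related error-region risk.

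**Worst-case accuracy of networks.** Berner et al. [12] prove exponential lower bounds for uniform recovery of networks with at least three layers, by hiding a bump between the sample points. Theorem 4.4 follows the idea of [11, 12], with bumps placed near typical inputs and reachable without changing the score. A localized supremum loss is studied for shallow ReLU estimators in [13], with nonparametric rates whose exponents depend on $d$. Chen et al. [14] analyze cancellations between nearby ReLUs in order to learn from queries in $L^2$. We know of no earlier dimension-free bound of the form (1) for arbitrary activations and biases, or of matching sample bounds for consistent robustness of nonlinear networks.

**Techniques.** The first step of Lemma B.2 is the classical Christoffel function bound. Related pointwise estimates for sparse Fourier sums appear in [15]. Lemma B.3 adapts dimension reduction by conditional expectation [16], and (2) is a minimum distance estimator in the sense of [17]. Hidden periodic structure is used for computational lower bounds in [18, 19]. Our lower bounds are statistical, and use the second moment method for sparse mixtures [20] and Fano's inequality [21].

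## B Proofs of the Main Results

Unless stated otherwise, $x\sim\mathcal N(0,I_d)$. We write $Z$ for an independent copy of $x$, and $\zeta$ for a scalar standard Gaussian. We use

$$
\big(\mathbb E(|\zeta|-u)_+^2\big)^{1/2}\le e^{-u^2/4}\qquad(u\ge0). \tag{3}
$$

Events defined by the existence of a perturbation are projections of Borel sets, so they are measurable for the completed measure.

### B.1 The maximal inequality

Fix $0<\eta\le B/3$ and $0<t\le B$, and put

$$
R=\varepsilon+2\sqrt{\log(B/\eta)},\qquad s=\frac{t}{4BR},\qquad \rho=\sqrt{1-s^2},\qquad D=\lfloor NR^2/s\rfloor. \tag{4}
$$

The Ornstein–Uhlenbeck operator $Qf(x)=\mathbb E_Zf(\rho x+sZ)$ is a self-adjoint contraction on $L^2$.

**Lemma B.1 (Trigonometric surrogate).** *For every network $f$ of width $N$ and size $B$ there is a function*

$$
p(x)=c_0+\sum_{l=1}^Dc_l\cos(\langle\xi_l,x\rangle+b_l) \tag{5}
$$

*with $\sum_{l\ge1}|c_l|\le2RB$ and $\|\xi_l\|_2\le R/s$, each $\xi_l$ being a multiple of some $w_j$, such that*

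$$
\|p-Qf\|\le4\eta,\qquad (f-p)^\sharp\le t/2+\Theta\quad\text{for a function }\Theta\text{ with }\|\Theta\|\le5\eta .
$$

*Proof.* Let $a_j=\operatorname{Lip}(\sigma_j)$. Restrict $\sigma_j$ to $[-R,R]$, reflect it about $R$, and extend it with period $4R$. The result $\tilde\sigma_j$ is $a_j$-Lipschitz and satisfies

$$
|\tilde\sigma_j(u)-\sigma_j(u)|\le2a_j(|u|-R)_+. \tag{6}
$$

Write $\tilde\sigma_j(u)=\sum_{\ell\in\mathbb Z}\gamma_\ell e^{i\lambda_\ell u}$, with $\lambda_\ell=\pi\ell/(2R)$. Parseval's identity for the derivative gives $\sum\lambda_\ell^2|\gamma_\ell|^2\le a_j^2$. Since $\sum_{\ell\ne0}\lambda_\ell^{-2}=4R^2/3$, Cauchy–Schwarz gives $\sum_{\ell\ne0}|\gamma_\ell|\le2Ra_j$. Define

$$
\bar\sigma_j(u)=\mathbb E\,\tilde\sigma_j(\rho u+s\zeta)=\sum_\ell\gamma_\ell e^{-s^2\lambda_\ell^2/2}e^{i\rho\lambda_\ell u},
$$

and let $p_j$ retain the terms with $|\lambda_\ell|\le R/s$. It consists of a constant and at most $R^2/s$ cosines. Moreover,

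$$
|p_j-\bar\sigma_j|\le2Ra_je^{-R^2/2}\le2a_je^{-R^2/4}\le2a_j\eta/B. \tag{7}
$$

Set $p=\sum_jp_j(\langle w_j,\cdot\rangle)$ and $\tilde f=\sum_j\tilde\sigma_j(\langle w_j,\cdot\rangle)$. By (3) and (6), $\|f-\tilde f\|\le2\eta$. By (7), $|p-Q\tilde f|\le2\eta$. This proves the first estimate.

Next, $1-\rho\le s^2$ and $sR\le1$ give

$$
|\bar\sigma_j(u)-\tilde\sigma_j(u)|\le a_j(s^2|u|+s)\le a_j\big(2s+(|u|-R)_+\big).
$$

Together with (6) and (7), this yields $(f-p)^\sharp\le2sB+\Theta$, where

$$
\Theta(x)=2\eta+3\sum_ja_j\big(|\langle w_j,x\rangle|-(R-\varepsilon)\big)_+ .
$$

We have $2sB\le t/2$, and $\|\Theta\|\le5\eta$ by (3). ∎

**Lemma B.2 (Adaptive and fixed perturbations).** *The function $p$ of Lemma B.1 satisfies*

$$
\|p^\sharp\|^2\le(2D+1)\sup_{\|\delta\|_2\le\varepsilon}\|p(\cdot+\delta)\|^2\le(2D+1)\,e^{CR}\,(\|p\|^2+\eta^2).
$$

*Proof.* Every translate of $p$ belongs to the span of $1$, $\cos\langle\xi_l,\cdot\rangle$ and $\sin\langle\xi_l,\cdot\rangle$. Let $(e_i)$ be an orthonormal basis of this space, which has dimension at most $2D+1$. For all $x$ and $\delta$, Cauchy–Schwarz gives

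$$
p(x+\delta)^2\le\|p(\cdot+\delta)\|^2\sum_ie_i(x)^2 .
$$

Taking the supremum over $\delta$ and then the expectation proves the first inequality.

The oscillation of $p$ is at most $4RB$, so $\sup|p|\le\|p\|+4RB$. Write $\delta=\|\delta\|_2\,v$ with $v$ a unit vector. On the half-space $\{\langle v,\cdot\rangle\le R\}$, the law of $x+\delta$ has density at most $e^{\varepsilon R}$ relative to that of $x$. It gives the complement mass at most $e^{-(R-\varepsilon)^2/2}=\eta^2/B^2$. Hence

$$
\|p(\cdot+\delta)\|^2\le e^{\varepsilon R}\|p\|^2+(\|p\|+4RB)^2\eta^2/B^2,
$$

which proves the second inequality. ∎

**Proof of Theorem 3.2.** If $f^\sharp\ge t$, then $p^\sharp+\Theta\ge t/2$. Since $2D+1\le9NBR^3/t$, Markov's inequality and the two lemmas give

$$
\mathbb P[f^\sharp\ge t]\le e^{CR}\,\frac{NB}{t^3}\,(\|p\|^2+\eta^2). \tag{8}
$$

This holds under the standard Gaussian, with no assumption on $\|f\|$. Also $\|p\|\le\|f\|+4\eta$.

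Under Assumption 3.1, condition on $x_0$. The function $f(x_0+\cdot)$ has the same width and size as $f$, so

$$
\mathbb P[f^\sharp(x)\ge t\mid x_0]\le e^{CR}\,\frac{NB}{t^3}\,\big(2\,\mathbb E[f(x)^2\mid x_0]+33\eta^2\big).
$$

Average over $x_0$ and use $R\le C\sqrt{\log(B/\eta)}$. ∎

**Proof of Corollary 3.3.** Let $f=\hat g-g_\star$. If $|g_\star(x)|>t>f^\sharp(x)$, every consistent perturbation of $x$ receives the label $\operatorname{sign}g_\star(x)$. Therefore

$$
\mathcal E(\operatorname{sign}\hat g)\le4t+\mathbb P[f^\sharp\ge t]. \tag{9}
$$

The claim is trivial if $NB\eta^2>1$. Otherwise, apply Theorem 3.2 with $t=(NB\eta^2)^{1/4}$. ∎

### B.2 Reduction to few directions

For a subspace $H$ with orthogonal projector $P_H$, let $f_H(x)=\mathbb E_Zf(P_Hx+P_{H^\perp}Z)$. This is the conditional expectation of $f$ given $P_Hx$. Averaging neuron by neuron shows that $f_H$ is a network of the same width and size as $f$, with all its directions in $H$.

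**Lemma B.3.** *Let $f$ have size $B$, let $0<t\le B$, and put $\Lambda=B/t$.*

*(a) There is a finite subset $\mathcal M$ of the $\varepsilon$-ball, with $\log|\mathcal M|\le C\Lambda^3$, such that $f^\sharp(x)\le t/4+\max_{\delta\in\mathcal M}|f(x+\delta)|$ for all $x$.*

*(b) There is a subspace $H$ of dimension at most $C\Lambda^5$ such that $\mathbb P[(f-f_H)^\sharp\ge t]\le t/B$.*

*Proof.* Let $\Sigma=\sum_ja_jw_jw_j^\top$, with $a_j=\operatorname{Lip}(\sigma_j)$. Then $\operatorname{tr}\Sigma\le B$, and

$$
|f(x+v)-f(x)|\le\sum_ja_j|\langle w_j,v\rangle|\le(B\,v^\top\Sigma v)^{1/2}.
$$

Let $H_K$ be spanned by the top $K$ eigenvectors of $\Sigma$, with $H_K=\mathbb R^d$ if $K\ge d$. The remaining eigenvalues are at most $B/K$. Thus $f$ is $B$-Lipschitz on $\mathbb R^d$ and $(B/\sqrt K)$-Lipschitz along $H_K^\perp$.

Take $K_0=\lceil(8\varepsilon\Lambda)^2\rceil$. Let $\mathcal M$ be a $1/(8\Lambda)$-net of the $\varepsilon$-ball of $H_{K_0}$, with $|\mathcal M|\le(1+16\varepsilon\Lambda)^{K_0}$. Given $\|\delta\|_2\le\varepsilon$, choose $\delta'\in\mathcal M$ nearest to $P_{H_{K_0}}\delta$. The two Lipschitz bounds give

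$$
|f(x+\delta)-f(x+\delta')|\le t/8+t/8\qquad\text{for all }x. \tag{10}
$$

This proves (a).

Let $H=H_K$ with $K\ge K_0$. The vector $P_H\delta$ has the same projection on $H_{K_0}$ as $\delta$, and $P_H\delta'=\delta'$. Hence (10) also holds for $f_H$. Conditionally on $P_Hx$, the variable $f(x+\delta')$ is a $(B/\sqrt K)$-Lipschitz function of a standard Gaussian vector, with mean $f_H(x+\delta')$. By Gaussian concentration, it deviates from this mean by $t/2$ or more with probability at most $2e^{-K/(8\Lambda^2)}$. Consequently,

$$
\mathbb P[(f-f_H)^\sharp\ge t]\le2|\mathcal M|\,e^{-K/(8\Lambda^2)}.
$$

For $K=\lceil C\Lambda^5\rceil$, the right side is at most $e^{-\Lambda}\le t/B$. ∎

**Proof of Proposition 4.2.** For a fixed $\delta$ in the ball, a change of measure and Cauchy–Schwarz give $\mathbb E|f(x+\delta)|\le e^{\varepsilon^2/2}\|f\|$. Apply Markov's inequality and a union bound over $\mathcal M$. ∎

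### B.3 Upper bounds on the sample complexity

**Proof of Theorem 3.7(i).** Put

$$
t=\omega/16,\qquad \ell=\log(kB/\omega),\qquad \eta^2=\frac{\omega^4}{kB}\,e^{-C_0\sqrt\ell},
$$

where $C_0$ is a large constant fixed in Step 4. Define $R,s,D$ by (4) for width $2k$ and size $2B$, and set $A=R/s$. Let $K\le C(B/\omega)^5$ be the dimension bound of Lemma B.3(b) for size $2B$, capped at $d$.

*Step 1: The test functions.* Let $\mathcal T$ consist of all functions of the form (5) with $\sum_{l\ge0}|c_l|\le A$ and $\|\xi_l\|_2\le A$ whose frequencies span at most $K$ dimensions. We can write $\xi_l=W\xi'_l$, where $W\in\mathbb R^{d\times K}$ has orthonormal columns and $\xi'_l\in\mathbb R^K$. Note that

$$
\|\cos(\langle\xi,\cdot\rangle+b)-\cos(\langle\tilde\xi,\cdot\rangle+\tilde b)\|\le\|\xi-\tilde\xi\|_2+|b-\tilde b|.
$$

Discretize $W$ in operator norm, each $\xi'_l$ in Euclidean norm, each $b_l\in[0,2\pi]$, and the coefficient vector in $\ell^1$, all at precision $\eta^2/(CA^2)$. The volumetric bound gives an $\eta^2$-net $\mathcal T_0\subset\mathcal T$ in $L^2$ with

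$$
\log|\mathcal T_0|\le CK(d+D)\log(A/\eta).
$$

*Step 2: The estimator.* The variable $yT(x)$ has mean $\langle g_\star,T\rangle$, variance at most $\|T\|^2$, and modulus at most $A$. By Bernstein's inequality, its empirical mean deviates by more than $\eta(\|T\|+\eta)$ with probability at most $2e^{-n\eta^2/(4A)}$. Suppose that

$$
n\ge CA\,\eta^{-2}K(d+D)\log(A/\eta). \tag{11}
$$

Then, with probability at least $1-t$, no $T\in\mathcal T_0$ has such a deviation. We work on this event.

Fix a countable $L^2$-dense subset of $\mathcal G(k,B)$, and let $\hat g$ be its first element satisfying (2). Such an element exists on our event. If there is none, the output is arbitrary. Put $f=\hat g-g_\star$. Then $|\langle f,T\rangle|\le3\eta(\|T\|+\eta)$ on $\mathcal T_0$. Since $\|f\|\le2$, it follows that

$$
|\langle f,T\rangle|\le3\eta\|T\|+8\eta^2\qquad\text{for all }T\in\mathcal T. \tag{12}
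$$

*Step 3: The surrogate is small.* Take $H$ from Lemma B.3(b), and let $p$ be the surrogate of $f_H$ from Lemma B.1. Its frequencies lie in $H$. We have $\|p\|\le2+4\eta\le6$, so its coefficients, including $c_0$, have absolute sum at most $6+8RB\le A$. The operator $Q$ shrinks both frequencies and coefficients. Hence $Qp\in\mathcal T$, and $Qp$ depends only on $P_Hx$. Using (12),

$$
\|p\|^2\le\langle Qf_H,p\rangle+4\eta\|p\|=\langle f,Qp\rangle+4\eta\|p\|\le7\eta\|p\|+8\eta^2 .
$$

Thus $\|p\|\le8\eta$.

*Step 4: Conclusion.* Applying (8) to $f_H$ and using Lemma B.3(b), we obtain

$$
\mathbb P[f^\sharp\ge2t]\le t+e^{CR}\,kB\eta^2/t^3 .
$$

We have $R\le C\sqrt{(1+C_0)\ell}$, with $C$ independent of $C_0$. For large enough $C_0$, the second term is therefore at most $t$. Using (9) at level $2t$ and adding the failure probability gives $\mathbb E\,\mathcal E\le11t\le\omega$.

Finally, $A\le CBR^2/\omega$ and $D\le CkBR^3/\omega$. The right side of (11) is thus at most $(B/\omega)^Ce^{C\sqrt{\log k}}k(k+d)$.

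*Step 5: Accuracy alone.* Use as tests the constant $1$ and the functions $\sigma(\langle w,\cdot\rangle)$, where $w$ is a unit vector, $\operatorname{Lip}(\sigma)\le1$ and $\sigma(0)=0$. These tests are uniformly sub-Gaussian and have a $\tau$-net in $L^2$ of log-cardinality at most $Cd\tau^{-2}$. With $Cd\tau^{-4}$ samples, all their correlations with $y$ on this net are estimated within $\tau$, with probability at least $1-\tau$.

Choose $\hat g\in\mathcal G(k,B)$ matching these estimates within $2\tau$. Then $|\langle f,T\rangle|\le5\tau$ for every test. The function $f$ is itself a combination of tests with absolute coefficient sum at most $2+2B$. Hence $\|f\|^2\le CB\tau$. The excess error without attacks is at most $\|f\|$, so $\tau=c\omega^2/B$ suffices. ∎

### B.4 The hard networks

Consistent errors are non-decreasing in $\varepsilon$, so we may assume $\varepsilon\le1$. Put $h=\varepsilon/8$ and write $x=(x_1,\bar x)$. All our targets have the form

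$$
g_\Delta(x)=\operatorname{clip}(x_1)+\Delta(\bar x),\qquad|\Delta|\le h .
$$

They are bounded by $5/8$. For $t<1/4$, the condition $|g_\Delta|\le t$ confines $x_1$ to an interval of length $2t$. Hence Assumption 2.3 holds.

**Lemma B.4 (Errors at reachable points).** *Let $0<\theta\le h/2$ and $\varsigma\in\{\pm1\}$. Let $\psi$ be a measurable map on a set $\mathcal A\subset\mathbb R^{d-1}$ such that*

$$
\|\psi(\bar x)-\bar x\|_2\le\varepsilon/2,\qquad \varsigma\,\Delta(\psi(\bar x))\ge2\theta\qquad(\bar x\in\mathcal A).
$$

*If $V$ is uniform on $[-\theta,\theta]$ and independent of $\bar x$, then for the target $g_\Delta$ and every classifier $\hat y$,*

$$
\mathcal E(\hat y)\ge\tfrac12\theta^2\;\mathbb P\big[\bar x\in\mathcal A,\ \hat y(V,\psi(\bar x))\ne\varsigma\big].
$$

*Proof.* The excess error conditional on $x$ is non-negative. If some consistent perturbation receives the label $-\operatorname{sign}g_\Delta(x)$, the conditional robust error is at least $(1+|g_\Delta(x)|)/2$. The conditional excess is then at least $|g_\Delta(x)|$.

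For $\bar x\in\mathcal A$ and $|v|\le\theta$, set $x_1=v+\Delta(\psi(\bar x))-\Delta(\bar x)$. Then $|x_1|<1/2$. The points $(x_1,\bar x)$ and $(v,\psi(\bar x))$ have the same score, which has sign $\varsigma$ and modulus at least $\theta$. Their distance is at most $2h+\varepsilon/2\le\varepsilon$. The Gaussian density at $x_1$ is at least $1/4$. Integrating over $v$ and $\bar x$ proves the claim. ∎

**A wave packet.** Fix an admissible activation. Shift and rescale its second difference to obtain a function $\beta$, made of three neurons, with

$$
\beta(0)=1,\qquad\sum_{l\in\mathbb Z\setminus\{0\}}|\beta(l)|\le\tfrac14,\qquad|\beta(u)|\le\frac{C}{1+u^2}.
$$

Let $\beta_0=\sup_u\sum_{l\in\mathbb Z}|\beta(u-l)|$, which is finite and at least $1$. Put $\kappa_0=1/(4\beta_0)$ and $\theta=h\kappa_0/2$. For an integer $J\ge1$, define

$$
\kappa(u)=\frac1{\beta_0}\sum_{|l|\le J}(-1)^l\nu_l\,\beta(u-l),\qquad\nu_l=\binom{2J}{J+l}\Big/\binom{2J}{J}.
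$$

This function uses $6J+3$ neurons, and satisfies $|\kappa|\le1$ and $\int\kappa^2\le\int|\kappa|\le CJ$.

For $|l|\le J$ we have $\nu_l=\prod_{i=1}^{|l|}\big(1-\frac{2i-1}{J+i}\big)\ge1-l^2/J$. The bound also holds for $|l|>J$, where $\nu_l=0$. Therefore

$$
(-1)^l\kappa(l)\ge\frac{3/4-l^2/J}{\beta_0}\qquad(l\in\mathbb Z). \tag{13}
$$

Moreover, $\sum_l(-1)^l\binom{2J}{J+l}e^{-il\lambda}=(2\sin\frac\lambda2)^{2J}$ and $\binom{2J}J\ge4^J/(2\sqrt J)$. The Fourier transform of $\kappa$ thus obeys

$$
|\hat\kappa(\lambda)|\le C\sqrt J\,\min\big(1,|\lambda/2|^{2J}\big). \tag{14}
$$

**Many packets that can be aligned.** Set

$$
L=\lceil10\log k\rceil,\qquad M=8\sqrt L/\varepsilon,\qquad J=\lceil50M^2L^2\rceil,
$$

so that $J\le CL^3$. Let $\mathcal W=\{w\in\{\pm1\}^L:w_1=1\}$. For $0<r\le1$, $w\in\mathcal W$ and $z\in\mathbb R^L$, define

$$
\phi_w(x_2,z)=\kappa\big(x_2/r+M\langle w,z\rangle\big).
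$$

This is a network of width $6J+3$ and size $CL^4/r$.

**Lemma B.5.** *For $k\ge C$, the following hold.*

*(a) There is a constant $C_1\ge1$ with $\|\phi_w\|^2\le C_1rJ$. For $w\ne w'$, $|\langle\phi_w,\phi_{w'}\rangle|\le re^{-L}$.*

*(b) For each $z$ with $\|z\|_1\le4L$ and each sign $\varsigma$, there is a point $z^\varsigma$, measurable in $z$, with $\|z^\varsigma-z\|_2\le\varepsilon/8$ and $\varsigma\,\phi_w(0,z^\varsigma)\ge\kappa_0$ for all $w\in\mathcal W$.*

*Proof.* (a) The density of $x_2/r$ is at most $r$, so $\|\phi_w\|^2\le r\int\kappa^2$.

Distinct $w,w'\in\mathcal W$ agree in one coordinate and differ in another. Hence $\|\lambda w-\lambda'w'\|_2^2\ge2\lambda^2+2\lambda'^2$. Put $\Gamma(\lambda)=|\hat\kappa(\lambda)|e^{-M^2\lambda^2}$. Parseval's formula and Young's inequality give

$$
|\langle\phi_w,\phi_{w'}\rangle|\le\frac1{4\pi^2}\iint\Gamma(\lambda)\Gamma(\lambda')\,e^{-(\lambda-\lambda')^2/(2r^2)}\,d\lambda\,d\lambda'\le r\int\Gamma^2 .
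$$

Splitting at $|\lambda|=1$ and using (14), we get $\int\Gamma^2\le CJ(16^{-J}+e^{-M^2})\le e^{-L}$.

(b) Round every $Mz_i$ to a nearest even integer, except that $Mz_1$ is rounded to a nearest odd integer when $\varsigma=-1$. Each coordinate of $z$ moves by at most $1/M$. For every $w$, the integer $l=M\langle w,z^\varsigma\rangle$ satisfies $(-1)^l=\varsigma$ and $|l|\le4ML+L\le5ML$. Thus $l^2\le J/2$, and (13) applies. ∎

Let $m=\lfloor(k-2)/(6J+3)\rfloor\ge ck/L^3$. For $S\subset\mathcal W$ with $|S|=m$, define

$$
\Delta_S=\frac hm\sum_{w\in S}\phi_w .
$$

Choose $r=C_2L^4/B$, with $C_2$ large enough that $\Delta_S$ has size $B/3$. The hypothesis on $B$ ensures $r\le1$. Then $g_{\pm\Delta_S}\in\mathcal G(k,B)$. Lemma B.5 gives

$$
\langle\Delta_S,\Delta_{S'}\rangle\le\frac{C_1rJ}{m^2}\,|S\cap S'|+re^{-L},\qquad\|\Delta_S\|^2\le\frac{CL^{10}}{kB}, \tag{15}
$$

and also $\varsigma\,\Delta_S(0,z^\varsigma)\ge2\theta$ whenever $\|z\|_1\le4L$.

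Except in Step 2 of Appendix B.5, we take $z=(x_3,\dots,x_{L+2})$. Let $\mathcal A_0=\{|x_2|\le\varepsilon/4,\ \|z\|_1\le4L\}$. Markov's inequality gives $\mathbb P[\|z\|_1>4L]\le1/4$, so $\mathbb P(\mathcal A_0)\ge c$. On this set, let $\psi_0$ replace $(x_2,z)$ by $(0,z^+)$. This map moves points by at most $\varepsilon/2$ and does not depend on $S$.

**Proof of Theorem 4.1.** Take $\hat g=g_{\Delta_S}$ for any $S$. The accuracy bound is in (15).

The event $\{\bar x\in\mathcal A_0,\ -2\theta<x_1<-\theta\}$ has probability at least $c$. By Chebyshev's inequality and (15), for large $k$ it keeps half of this probability after we also require $|\Delta_S(\bar x)|<\theta$. On the remaining event, $\hat g(x)<0$, and $y=-1$ with conditional probability at least $1/2$. Applying $\psi_0$ leaves $x_1$, and hence the target score, unchanged. It makes $\hat g$ positive. ∎

### B.5 Lower bounds on the sample complexity

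**Proof of Theorem 3.7(ii).** Let $P_0$ be the law of the sample for the target $\operatorname{clip}(x_1)$. For one observation, the likelihood ratio of $g_\Delta$ is

$$
\mathcal L_\Delta=1+\frac{y\,\Delta(\bar x)}{1+y\operatorname{clip}(x_1)}.
$$

Summing over $y$ gives

$$
\mathbb E_0[\mathcal L_\Delta\mathcal L_{\Delta'}]=1+c_*\langle\Delta,\Delta'\rangle,\qquad c_*=\mathbb E\,\frac1{1-\operatorname{clip}(x_1)^2}\in[1,2]. \tag{16}
$$

*Step 1: The term $k^2$.* Draw $S$ uniformly among the $m$-subsets of $\mathcal W$. Let $P_\pm$ be the resulting law of the sample for the target $g_{\pm\Delta_S}$. Suppose that $n\le m^2/(2C_1rJ)$. With $S'$ an independent copy of $S$, (15) and (16) give

$$
1+\chi^2(P_\pm\|P_0)=\mathbb E\big(1+c_*\langle\Delta_S,\Delta_{S'}\rangle\big)^n\le e^{m^2e^{-L}}\,\mathbb E\,e^{|S\cap S'|}.
$$

For every fixed $S$,

$$
\mathbb E_{S'}e^{|S\cap S'|}=\sum_{I\subset S}(e-1)^{|I|}\,\mathbb P[I\subset S']\le\Big(1+\frac{2m}{|\mathcal W|}\Big)^m\le e^{4m^22^{-L}}.
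$$

Since $m\le k$ and $L\ge10\log k$, both divergences are at most $1/4$ for large $k$. The inequality $\operatorname{TV}\le\frac12\sqrt{\chi^2}$ then gives $\operatorname{TV}(P_+,P_-)\le1/2$.

Apply Lemma B.4 to $g_{\pm\Delta_S}$, with the same map $\psi_0$ and with $\varsigma=\pm1$. For fixed $(V,\bar x)$, the label $\hat y(V,\psi_0(\bar x))$ is a test between $P_+$ and $P_-$. Its two error probabilities sum to at least $1/2$. The two averaged excess errors therefore sum to at least $\theta^2\,\mathbb P(\mathcal A_0)/4$. For $\omega\le c$, it follows that

$$
n_{\rm cns}(\omega)\ge\frac{m^2}{2C_1rJ}\ge\frac{cBk^2}{L^{13}}.
$$

*Step 2: The term $kd$.* Fix $S$ and write $\bar x=(x_2,\tilde x)$. For a matrix $U\in\mathbb R^{(d-2)\times L}$ with orthonormal columns, put $\Delta^U(\bar x)=\Delta_S(x_2,U^\top\tilde x)$. The target $g_{\Delta^U}$ belongs to $\mathcal G(k,B)$. Denote its excess error by $\mathcal E_U$.

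For independent uniformly random frames $U,U'$, a $\frac14$-net of the unit sphere of $\mathbb R^L$ and the spherical cap bound give

$$
\mathbb P\big[\|U^\top U'\|_{\rm op}>1/2\big]\le2\cdot81^L\,e^{-(d-2)/32}.
$$

Since $d\ge CL$, a union bound yields a family $\mathcal F$ of at least $e^{cd}$ frames whose pairwise overlaps are at most $1/2$.

Take distinct $U,U'\in\mathcal F$, and put $z=U^\top\tilde x$ and $z'=U'^\top\tilde x$. The set

$$
\mathcal A=\{|x_2|\le\varepsilon/4,\ \|z\|_1\le4L,\ \|z'\|_1\le4L\}
$$

has probability at least $c$. The least singular value of $[U\ U']$ is at least $1/\sqrt2$. On $\mathcal A$, the minimum-norm solution of

$$
U^\top v=z^+-z,\qquad U'^\top v=(z')^--z'
$$

therefore has $\|v\|_2\le\varepsilon/4$. The map $\psi(\bar x)=(0,\tilde x+v)$ moves points by at most $\varepsilon/2$. At its image, $\Delta^U\ge2\theta$ and $\Delta^{U'}\le-2\theta$. Adding the two conclusions of Lemma B.4 gives, for every classifier,

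$$
\mathcal E_U(\hat y)+\mathcal E_{U'}(\hat y)\ge\tfrac12\theta^2\,\mathbb P(\mathcal A)\ge2c',
$$

with a constant $c'>0$.

A classifier thus has $\mathcal E_U<c'$ for at most one frame. By Markov's inequality, a rule with expected excess error at most $c'/2$ identifies a uniformly drawn $U\in\mathcal F$ with probability at least $1/2$.

The mutual information between $U$ and the sample is at most the largest Kullback–Leibler divergence of a sample law from $P_0$. By (16), this is at most $2n\|\Delta_S\|^2$. Fano's inequality gives

$$
\tfrac12\log|\mathcal F|\le2n\|\Delta_S\|^2+\log2 .
$$

By (15), $n\ge cBkd/L^{10}$. Combining the two steps proves the theorem. ∎

### B.6 Three layers

**Proof of Theorem 4.4.** Use the wave packet $\kappa$ for the ReLU activation, with the new parameters

$$
m=\min(\lfloor c\sqrt k\rfloor,\,d-1),\qquad M=2\sqrt m/\varepsilon,\qquad J=\lceil12M^2\rceil .
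$$

For $z=(x_2,\dots,x_{m+1})$, define

$$
F(z)=\frac1m\sum_{i=1}^m\kappa(Mz_i),\qquad\Delta=2h\big[(F-\kappa_0/2)_+-(F-\kappa_0)_+\big]\in[0,2\theta].
$$

The two targets are $g_{\pm\Delta}$. Their first hidden layer has $m(6J+3)+2\le k$ units. The second has two units for $\Delta$ and one that passes on the non-negative function $\operatorname{clip}(x_1)+\frac12$. All parameters are at most $k$ in modulus.

By (14),

$$
|\mathbb E\,\kappa(M\zeta)|\le\int|\hat\kappa(\lambda)|\,e^{-M^2\lambda^2/2}\,d\lambda\le\kappa_0/4
$$

for large $m$. Hoeffding's inequality then gives $\mathbb P[\Delta\ne0]\le e^{-c''m}$ for a constant $c''>0$. The two sample laws are therefore within $ne^{-c''m}$ in total variation. This is at most $1/2$ in the stated range of $n$.

Let $\mathcal A=\{\|z\|_2^2\le2m\}$, which has probability at least $1/2$. On this set, let $\psi$ round each $Mz_i$ to a nearest even integer $l_i$. It moves points by at most $\sqrt m/M=\varepsilon/2$, and

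$$
\frac1m\sum_il_i^2\le4M^2+2\le J/2 .
$$

By (13), $F\ge\kappa_0$ at the rounded point, so $\Delta=2\theta$ there. Lemma B.4 and the testing argument in Step 1 of Appendix B.5 show that the two expected excess errors sum to at least $\theta^2/8$. ∎
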